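\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,makecell}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,hypertexnames=false]{hyperref}

\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Mi}{M_{\mathrm{init}}}
\newcommand{\q}{\widetilde{\theta}}
\newtcolorbox{theorembox}{colback=gray!15,colframe=gray!15,boxsep=0mm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{NIGT Averages Its Query Points: A Short Analysis of\\ Asynchronous Policy Gradient Aggregation}
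\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the iteration and time complexities that Tyurin, Spiridonov, and Rudenko established for the distributed policy gradient methods \algname{Rennala NIGT} and \algname{Malenia NIGT}. Earlier analyses of \algname{NIGT} derive and solve a stochastic recursion for the momentum error. We show that this recursion can be dropped. The iterate is a weighted mean of the past query points, and the momentum is the mean, with the same weights, of the gradients sampled at those points. The variance of the query points has a one-line bound, after which a Taylor expansion around a single point controls the error. The proof covers the original algorithms and parameters in both the homogeneous and heterogeneous settings, gives explicit constants, and does not use the Hessian of the truncated return.
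\end{abstract}

\section{Introduction}

In large-scale reinforcement learning (RL), trajectories are collected by many agents that run at different speeds and pay for each exchange of vectors. The natural cost of a policy gradient (PG) method is then its running time. \citet{tsr} proposed two methods for this setting, \algname{Rennala NIGT} and \algname{Malenia NIGT}. They proved that both reach an $\varepsilon$-stationary point in $\cO(\varepsilon^{-2})$ communication rounds, with a computational cost of order $\varepsilon^{-7/2}$ shared among the agents. This improves on the earlier asynchronous method of \citet{lan}.

The main difficulty in their proof is to show that the momentum vector stays close to the true gradient. We give a direct geometric reason for this fact and derive their main results from it.

\subsection{Related Work}

\textbf{Analyses of NIGT.} Implicit gradient transport is due to \citet{arnold}, who analyzed it on quadratics. \citet{cm} combined it with normalized steps and proved the $\cO(\varepsilon^{-7/2})$ rate for functions with Lipschitz Hessians. Their proof is the simplest earlier one that we know. It makes two Taylor expansions around each successive iterate, cancels the Hessian terms to get a recursion for the error vector, and unrolls the recursion into an initial term and three series. \citet{fatkhullin} and \citet[Lemma~D.2]{tsr} follow this route in RL. There, each remainder is needed for both the true and the truncated return, and the Hessians of the two returns must be compared. \citet{he} uses a recursion for the mean squared error together with a potential function, and also treats higher-order smoothness. \citet{jang} extend the method to updates given by linear minimization oracles.

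\medskip\noindent
\textbf{Gradients at averaged points.} If the Hessian is Lipschitz, then a mean of gradients differs from the gradient at the mean point by at most a multiple of the variance of the points. This fact is known; see \citet[Lemma~3.1]{marumo} and \citet{bot}. It is used in the online-to-non-convex conversion of \citet{cmo}. The closest argument to ours is that of \citet{zc}, who apply it to exponentially weighted averages. In those conversions, the averaged point is formed only for output, and convergence comes from a regret bound. We borrow the averaging idea and apply it to the iterate of \algname{NIGT} itself. We are not aware of an earlier analysis of \algname{NIGT} along these lines.

\medskip\noindent
\textbf{Parallel and asynchronous optimization.} The model with fixed computation times goes back to \citet{mishchenko}. The two aggregation rules, and the counting arguments for their running times, are due to \citet{tr}. The homogeneous rule has since been combined with momentum-based variance reduction \citep{tovmasyan} and with non-Euclidean normalized steps \citep{sokolov}.

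\subsection{Contributions}

We reprove the convergence theorem of \citet[Theorem~4.1]{tsr} and their main time complexities (their Theorems~4.2, 4.4, and~5.1) at full strength. The new part is the proof of the error bound, Lemma~\ref{lem:error}. It is simpler than the earlier proofs in three ways (Table~\ref{tab}).

i) There is no recursion for the error, and hence nothing to unroll and no potential function to design. We need only a one-line induction on the variance of the query points, which uses no property of the objective or the noise.

ii) The error at time $t$ is bounded by expanding around the one point $\theta_t$. The linear term vanishes because deviations from a mean average to zero.

iii) The truncation bias of each sampled gradient is averaged along with that gradient. It is therefore not multiplied by $1/\eta$, where $\eta$ is the momentum parameter, and the bound on $\nabla^2J_H-\nabla^2J$ is no longer needed.

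The other steps (the variance and duration of one aggregation, and the ascent inequality) are standard, and we prove them too. We import only Proposition~\ref{prop}, a subset of the facts about policy gradients that \citet{tsr} also import. Their lower bound and their results on global optimality are separate statements, which we do not revisit.

\begin{table}[t]
\caption{How the momentum error of \algname{NIGT} is bounded. Here $\alpha$ is the step size, and $D_g\gamma^H$ and $D_h\gamma^H$ bound the truncation errors of the gradient and the Hessian.}
\label{tab}
\centering\footnotesize
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Proof} & \textbf{Recursion for the error} & \textbf{Taylor remainders} & \textbf{Truncation term}\\
\midrule
\citet{cm} & vector, unrolled & 2 families, moving center & not treated\\
\citet{he}, second-order case & mean square, with potential & 2 families, moving center & not treated\\
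\citet{tsr} & vector, unrolled & 4 families, moving center & $(4D_g+2\alpha D_h)\gamma^H/\eta$\\
\midrule
Lemma~\ref{lem:error} (\textbf{new}) & none & 1 family, fixed center & $D_g\gamma^H$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}

Fix a Markov decision process with discount factor $\gamma\in(0,1)$ and rewards $|r(s,a)|\le r_{\max}$, where $r_{\max}>0$. Actions are drawn from a policy $\pi_\theta$ with $\theta\in\R^d$. The return and its truncation at horizon $H$ are
\[
J(\theta)=\E\sum_{t=0}^{\infty}\gamma^t r(s_t,a_t),\qquad
J_H(\theta)=\E\sum_{t=0}^{H-1}\gamma^t r(s_t,a_t).
\]
A trajectory $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ generated by $\pi_\theta$ yields the stochastic gradient
\[
g_H(\tau,\theta)=\sum_{t=0}^{H-1}\Big(\sum_{h=t}^{H-1}\gamma^h r(s_h,a_h)\Big)\nabla\log\pi_\theta(a_t|s_t).
\]
Starting from $\theta_0$, we seek an \emph{$\varepsilon$-stationary point}: a random $\theta$ with $\E\norm{\nabla J(\theta)}\le\varepsilon$. We write $\Delta:=\sup J-J(\theta_0)$, which is finite, and leave aside the trivial case $\Delta=0$.

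\subsection{Assumptions}

\begin{assumption}\label{a1}
For every $(s,a)$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and of class $C^2$. There are $M_g,M_h>0$ such that $\norm{\nabla\log\pi_\theta(a|s)}\le M_g$ and $\norm{\nabla^2\log\pi_\theta(a|s)}\le M_h$ for all $\theta,s,a$.
\end{assumption}

\begin{assumption}\label{a2}
There is $l_2>0$ such that $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $l_2$-Lipschitz for every $(s,a)$.
\end{assumption}

These assumptions enter only through the following published facts.

\begin{proposition}[\citealp{yuan}, for items 1, 3, and 4; \citealp{zhang}, for item 2]\label{prop}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $\theta\in\R^d$ and $H\ge1$:
\begin{enumerate}
\item $\nabla J$ is $L_g$-Lipschitz, with $L_g=r_{\max}(M_g^2+M_h)/(1-\gamma)^2$.
\item $\nabla^2J$ is $L_h$-Lipschitz, with $L_h>0$ depending only on $r_{\max},M_g,M_h,l_2$, and $\gamma$.
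\item $\norm{\nabla J_H(\theta)-\nabla J(\theta)}\le D_g\gamma^H$, with $D_g=\frac{M_gr_{\max}}{1-\gamma}\sqrt{\frac1{1-\gamma}+H}$.
\item $g_H(\tau,\theta)$ has mean $\nabla J_H(\theta)$, and $\E\norm{g_H(\tau,\theta)-\nabla J_H(\theta)}^2\le\sigma^2:=r_{\max}^2M_g^2/(1-\gamma)^3$.
\end{enumerate}
\end{proposition}

All results below hold for every valid Lipschitz constant $L_h$, so we omit its explicit formula.

\subsection{Homogeneous and Heterogeneous Setups}

There are $n$ agents. In the \textbf{homogeneous setup}, each has its own copy of the process above. In the \textbf{heterogeneous setup}, agent $i$ has its own environment, reward, and policy $\pi_{i,\theta}$, which satisfy the assumptions with common constants. They define $J_i$, $J_{i,H}$, and $g_{i,H}$, and we put $J=\frac1n\sum_iJ_i$ and $J_H=\frac1n\sum_iJ_{i,H}$. Items 1--3 of Proposition~\ref{prop} pass to these averages by the triangle inequality, and item~4 holds for each pair $(g_{i,H},J_{i,H})$. In the homogeneous setup, we read $g_{i,H}$ as $g_H$ and $J_{i,H}$ as $J_H$.

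\subsection{Computation and Communication Times}

The next assumption is used only to convert iterations into seconds.

\begin{theorembox}
\begin{assumption}\label{atime}
Agent $i$ spends at most $h_i=\dot h_iH$ seconds on a stochastic gradient, where $0<\dot h_1\le\dots\le\dot h_n$. Broadcasting a vector takes at most $\kappa$ seconds, and so does collecting the agents' local sums.
\end{assumption}
\end{theorembox}

\section{The Methods: \algname{Rennala NIGT} and \algname{Malenia NIGT}}\label{sec:methods}

Algorithms~\ref{alg} and~\ref{agg} restate the methods of \citet{tsr}. They differ only in the aggregation rule. Throughout, \algname{Rennala NIGT} is run in the homogeneous setup and \algname{Malenia NIGT} in the heterogeneous one.

\begin{algorithm}[t]
\caption{\algname{Rennala NIGT} and \algname{Malenia NIGT}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, momentum $\eta\in(0,1)$, step size $\alpha>0$, batch parameters $\Mi$ and $M$, horizon $H$
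\State $d_0=\algname{Aggregate}(\theta_0,\Mi)$
\For{$t=1,2,\dots$}
\State $\theta_t=\theta_{t-1}+\alpha\, d_{t-1}/\norm{d_{t-1}}$
\State $\q_t=\theta_t+\frac{1-\eta}{\eta}(\theta_t-\theta_{t-1})$
\State $g_t=\algname{Aggregate}(\q_t,M)$
\State $d_t=(1-\eta)d_{t-1}+\eta g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\algname{Aggregate}(\theta,b)$}\label{agg}
\begin{algorithmic}[1]
\State Send $\theta$ to the agents. Agent $i$ computes $g_{i,H}(\tau,\theta)$ on fresh trajectories, one after another. Let $M_i$ be the number of gradients it has finished, and $G_i$ their sum.
\State \algname{Rennala}: stop as soon as $\sum_iM_i=b$, and return $\frac1b\sum_iG_i$.
\State \algname{Malenia}: stop as soon as $\sum_i1/M_i\le n^2/b$, and return $\frac1n\sum_iG_i/M_i$.
\end{algorithmic}
\end{algorithm}

Given the past, the trajectories of a call are independent of one another and of the order in which the computations finish. This is the sampling model of \citet{tsr}, whose proof treats the accepted trajectories as independent samples and the counts $M_i$ as fixed.

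\medskip\noindent
\textbf{The iterate is a mean.} Solving line~5 of Algorithm~\ref{alg} for $\theta_t$ shows that the iterate and the momentum follow the same rule:
\[
\theta_t=(1-\eta)\theta_{t-1}+\eta\q_t,\qquad d_t=(1-\eta)d_{t-1}+\eta g_t .
\]
Set $\q_0:=\theta_0$ and $g_0:=d_0$. Then
\begin{equation}\label{eq:mean}
\theta_t=\sum_{k=0}^tw_{t,k}\,\q_k,\qquad d_t=\sum_{k=0}^tw_{t,k}\,g_k,
\end{equation}
where the weights $w_{t,0}=(1-\eta)^t$ and $w_{t,k}=\eta(1-\eta)^{t-k}$, $1\le k\le t$, are positive and sum to one. Thus $d_t$ is a weighted minibatch of gradients taken at points whose mean is exactly $\theta_t$. Appendix~\ref{app:main} analyzes it as such.

\section{Time Complexity in the Homogeneous Setup}

We begin with the number of iterations. This result covers both setups and does not depend on the speeds of the agents.

\begin{theorem}\label{thm:iter}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\varepsilon>0$, and let $M,\Mi\ge1$ be integers. Run \algname{Rennala NIGT} or \algname{Malenia NIGT} with
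\begin{equation}\label{eq:par}
\eta=\min\Big\{\frac{M\varepsilon^2}{64\sigma^2},\frac12\Big\},\qquad
\alpha=\min\Big\{\frac{\varepsilon}{8L_g},\frac{\eta\sqrt\varepsilon}{4\sqrt{L_h}}\Big\},\qquad
\text{any $H$ with } D_g\gamma^H\le\frac{\varepsilon}{16}.
\end{equation}
Draw $\bar\theta_T$ uniformly from $\theta_0,\dots,\theta_{T-1}$. Then $\E\norm{\nabla J(\bar\theta_T)}\le\varepsilon$ for every integer $T\ge T_\star$, where
\[
T_\star:=\frac{16L_g\Delta}{\varepsilon^2}+\frac{16\sqrt{L_h}\Delta}{\varepsilon^{3/2}}+\frac{8\sigma}{\sqrt{\Mi}\,\varepsilon}+\frac{256\sigma^3}{M\sqrt{\Mi}\,\varepsilon^3}+\frac{512\sigma^2\sqrt{L_h}\Delta}{M\varepsilon^{7/2}} .
\]
\end{theorem}

The values of $\eta$ and $\alpha$ are those of \citet[Theorem~4.1]{tsr}, and $T_\star$ is their five-term bound with explicit constants. Their horizon satisfies $D_g\gamma^H\le\varepsilon\eta/64$, so it is admissible in \eqref{eq:par}, and their theorem follows.

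There is also a closed-form horizon that depends on neither $\eta$ nor $\alpha$. With $x=(1-\gamma)H$, we have $D_g\gamma^H\le\sigma\sqrt{1+x}\,e^{-x}\le\sigma e^{-x/2}$. Hence one may take
\[
H=\max\Big\{\Big\lceil\frac{2}{1-\gamma}\log\frac{16\sigma}{\varepsilon}\Big\rceil,1\Big\}.
\]
Both horizons are $\tilde\cO(1/(1-\gamma))$.

\subsection{Time complexity with communication times}

Following \citet{tsr}, we choose the batch parameters by
\begin{equation}\label{eq:batch}
A:=\frac{L_g\Delta}{\varepsilon^2}+\frac{\sqrt{L_h}\Delta}{\varepsilon^{3/2}},\qquad
B:=\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma^2\sqrt{L_h}\Delta}{\varepsilon^{7/2}},\qquad
\Mi=\Big\lceil\frac{\sigma^2}{\varepsilon^2}\Big\rceil,\qquad M=\Big\lceil\frac BA\Big\rceil .
\end{equation}

\begin{theorembox}
\begin{theorem}\label{thm:rennala}
Under Assumptions~\ref{a1}, \ref{a2}, and~\ref{atime}, \algname{Rennala NIGT} with the parameters \eqref{eq:par} and \eqref{eq:batch} finds an $\varepsilon$-stationary point in time
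\[
\cO\bigg(\kappa A+H\min_{m\in[n]}\bigg[\Big(\frac1m\sum_{i=1}^m\frac1{\dot h_i}\Big)^{-1}\Big(A+\frac Bm\Big)\bigg]\bigg).
\]
\end{theorem}
\end{theorembox}

Substituting $H=\tilde\cO(1/(1-\gamma))$ gives Theorem~4.4 of \citet{tsr}. The case $\kappa=0$ is their Theorem~4.2.

\section{Time Complexity in the Heterogeneous Setup}

When the environments differ, each aggregation must hear from every agent. The bound on the number of iterations is unchanged, but an iteration may last longer.

\begin{theorembox}
\begin{theorem}\label{thm:malenia}
Under Assumptions~\ref{a1}, \ref{a2}, and~\ref{atime}, \algname{Malenia NIGT} with the parameters \eqref{eq:par} and \eqref{eq:batch} finds an $\varepsilon$-stationary point in time
\[
\cO\bigg(\kappa A+H\bigg[\dot h_nA+\Big(\frac1n\sum_{i=1}^n\dot h_i\Big)\frac Bn\bigg]\bigg).
\]
\end{theorem}
\end{theorembox}

The same substitution gives Theorem~5.1 of \citet{tsr}. We prove Theorem~\ref{thm:iter} in Appendix~\ref{app:main}, and Theorems~\ref{thm:rennala} and~\ref{thm:malenia} in Appendix~\ref{app:time}.

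\appendix

\section{Notations}

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and spectral for matrices. By convention, $0/\norm{0}=0$, and $1/M_i=\infty$ when $M_i=0$. The symbol $\cO$ hides absolute constants, and $\tilde\cO$ also hides logarithmic factors.

\section{Useful Lemmas}

The two lemmas below describe a single call of Algorithm~\ref{agg}. Both are known \citep{tr,tsr}, and we include their proofs for completeness.

\begin{lemma}\label{lem:var}
Given the past, the output $g$ of $\algname{Aggregate}(\theta,b)$ has mean $\nabla J_H(\theta)$ and satisfies $\E\norm{g-\nabla J_H(\theta)}^2\le\sigma^2/b$.
\end{lemma}

\begin{proof}
Condition also on the final counts $M_i$, and use item~4 of Proposition~\ref{prop}. For \algname{Rennala}, $g$ is an average of $b$ independent unbiased estimates of $\nabla J_H(\theta)$, each of variance at most $\sigma^2$. For \algname{Malenia}, the mean is $\frac1n\sum_i\nabla J_{i,H}(\theta)=\nabla J_H(\theta)$, and the variance is at most $\frac{\sigma^2}{n^2}\sum_i\frac1{M_i}\le\frac{\sigma^2}{b}$ by the stopping rule.
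\end{proof}

\begin{lemma}\label{lem:time}
Under Assumption~\ref{atime}, for every $m\in[n]$, the duration of $\algname{Aggregate}(\theta,b)$ is at most
\[
2\kappa+\Big(\sum_{i=1}^m\frac1{h_i}\Big)^{-1}(b+m)\quad\text{for \algname{Rennala}},\qquad
2\kappa+h_n+\frac{2b}{n^2}\sum_{i=1}^nh_i\quad\text{for \algname{Malenia}}.
\]
\end{lemma}

\begin{proof}
Communication takes at most $2\kappa$. Suppose that the stopping rule has not been met $u$ seconds after the broadcast is complete, and let $M_i$ be the counts at that moment. Agent $i$ is still working on gradient number $M_i+1$, so $u\le(M_i+1)h_i$.

For \algname{Rennala}, $\sum_iM_i<b$. Dividing by $h_i$ and summing over $i\le m$ gives $u\sum_{i\le m}1/h_i\le b+m$.

For \algname{Malenia}, either $u\le h_n$ or all $M_i\ge1$. In the second case, $u/M_i\le2h_i$. Since $\sum_i1/M_i>n^2/b$, summing gives $un^2/b\le2\sum_ih_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iter}}\label{app:main}

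\begin{lemma}\label{lem:error}
Under Assumptions~\ref{a1} and~\ref{a2}, for any parameters of Algorithm~\ref{alg} and all $t\ge0$,
\[
\E\norm{d_t-\nabla J(\theta_t)}\le(1-\eta)^t\frac{\sigma}{\sqrt{\Mi}}+\sigma\sqrt{\frac\eta M}+\frac{L_h\alpha^2}{2\eta^2}+D_g\gamma^H .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, $\theta_t$ is the weighted mean of the query points. Let $V_t:=\sum_{k=0}^tw_{t,k}\norm{\q_k-\theta_t}^2$ be their variance. The mean minimizes the mean squared distance, so for $t\ge1$,
\[
V_t\le\sum_{k=0}^tw_{t,k}\norm{\q_k-\theta_{t-1}}^2=(1-\eta)V_{t-1}+\eta\norm{\q_t-\theta_{t-1}}^2 .
\]
Since $V_0=0$ and $\norm{\q_t-\theta_{t-1}}=\norm{\theta_t-\theta_{t-1}}/\eta\le\alpha/\eta$, we get $V_t\le\alpha^2/\eta^2$ for all $t$.

Fix $t$, and let $\xi_k:=g_k-\nabla J_H(\q_k)$ be the noise of call $k$. Taylor's formula for $\nabla J$ at $\theta_t$, with items 2 and 3 of Proposition~\ref{prop}, gives on every sample path
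\[
g_k=\nabla J(\theta_t)+\nabla^2J(\theta_t)(\q_k-\theta_t)+\xi_k+R_k,\qquad
\norm{R_k}\le\frac{L_h}2\norm{\q_k-\theta_t}^2+D_g\gamma^H .
\]
Average over $k$ with the weights $w_{t,k}$. By \eqref{eq:mean}, the left side becomes $d_t$ and the linear term vanishes. Therefore
\[
\norm{d_t-\nabla J(\theta_t)}\le\Big\lVert\sum_{k=0}^tw_{t,k}\xi_k\Big\rVert+\frac{L_h}2V_t+D_g\gamma^H .
\]
By Lemma~\ref{lem:var}, the $\xi_k$ are martingale differences. The weights are deterministic, and $w_{t,k}^2\le\eta w_{t,k}$ for $k\ge1$, so
\[
\E\Big\lVert\sum_{k=0}^tw_{t,k}\xi_k\Big\rVert\le\Big(\sum_{k=0}^tw_{t,k}^2\,\E\norm{\xi_k}^2\Big)^{1/2}\le(1-\eta)^t\frac{\sigma}{\sqrt{\Mi}}+\sigma\sqrt{\frac\eta M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
We use the usual ascent inequality for normalized steps \citep{cm,he,tsr}. Write $e_t:=\norm{d_t-\nabla J(\theta_t)}$. The Cauchy--Schwarz and triangle inequalities give $\inp{\nabla J(\theta_t)}{d_t/\norm{d_t}}\ge\norm{d_t}-e_t\ge\norm{\nabla J(\theta_t)}-2e_t$, also when $d_t=0$. Since $\nabla J$ is $L_g$-Lipschitz,
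\[
\norm{\nabla J(\theta_t)}\le\frac{J(\theta_{t+1})-J(\theta_t)}{\alpha}+2e_t+\frac{L_g\alpha}2 .
\]
By \eqref{eq:par}, the last three terms in Lemma~\ref{lem:error} sum to at most $\frac\varepsilon8+\frac\varepsilon{32}+\frac\varepsilon{16}=\frac{7\varepsilon}{32}$, and $\frac{L_g\alpha}2\le\frac\varepsilon{16}$. Taking expectations, averaging over $0\le t<T$, and using $\sum_{t\ge0}(1-\eta)^t=1/\eta$, we obtain
\[
\E\norm{\nabla J(\bar\theta_T)}\le\frac\varepsilon2+\frac1T\Big(\frac\Delta\alpha+\frac{2\sigma}{\eta\sqrt{\Mi}}\Big).
\]
Finally, $\frac1\alpha\le\frac{8L_g}\varepsilon+\frac{4\sqrt{L_h}}{\eta\sqrt\varepsilon}$ and $\frac1\eta\le2+\frac{64\sigma^2}{M\varepsilon^2}$, so the expression in parentheses is at most
\[
\frac{8L_g\Delta}{\varepsilon}+\Big(2+\frac{64\sigma^2}{M\varepsilon^2}\Big)\Big(\frac{4\sqrt{L_h}\Delta}{\sqrt\varepsilon}+\frac{2\sigma}{\sqrt{\Mi}}\Big)=\frac{\varepsilon T_\star}{2}.\qedhere
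\]
\end{proof}

\section{Time Complexity}\label{app:time}

\begin{proof}[Proof of Theorems~\ref{thm:rennala} and~\ref{thm:malenia}]
A gradient step from $\theta_0$ with step size $1/L_g$ raises $J$ by at least $\norm{\nabla J(\theta_0)}^2/(2L_g)$. Hence $\norm{\nabla J(\theta_0)}^2\le2L_g\Delta\le2A\varepsilon^2$. If $A\le1/2$, then $\theta_0$ is already $\varepsilon$-stationary and no time is needed. Assume that $A>1/2$.

Take $T=\lceil T_\star\rceil$ in Theorem~\ref{thm:iter}. By \eqref{eq:batch}, $\sigma/\sqrt{\Mi}\le\varepsilon$ and $B/M\le A$, so
\[
T\le16A+512B/M+9=\cO(A).
\]
The method makes at most $T$ calls of Algorithm~\ref{agg}, and their batch parameters sum to at most
\[
N:=\Mi+TM\le B+1+T(B/A+1)=\cO(A+B).
\]
We sum Lemma~\ref{lem:time} over these calls. For \algname{Rennala NIGT} and any $m\in[n]$, the total time is at most
\[
2\kappa T+\Big(\sum_{i=1}^m\frac1{h_i}\Big)^{-1}(N+mT)
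=\cO\bigg(\kappa A+\Big(\frac1m\sum_{i=1}^m\frac1{h_i}\Big)^{-1}\Big(A+\frac Bm\Big)\bigg),
\]
and we choose the best $m$. For \algname{Malenia NIGT}, since $\frac1{n^2}\sum_ih_i\le h_n$, it is at most
\[
(2\kappa+h_n)T+\frac{2N}{n^2}\sum_{i=1}^nh_i
=\cO\bigg(\kappa A+h_nA+\Big(\frac1n\sum_{i=1}^nh_i\Big)\frac Bn\bigg).
\]
Writing $h_i=\dot h_iH$ gives both theorems.
\end{proof}

\end{document}
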